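# A short proof of asymptotic normality for two-stage subsampling in generalized additive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subsampling makes it possible to fit a generalized additive model (GAM) to a dataset that is too large to process in full. The main theorem of Li et al. (2025) states that their two-stage subsampling estimator is asymptotically normal around the full-data estimator. We give a short proof in their setting of a canonical link and a fixed number of basis functions. We assume their moment condition for both sampling stages, together with the bounds on residuals, working weights, penalty and inverse matrices on which their argument relies. We also correct a factor in their variance formula, without which the statement is false. The nonlinearity of the model is controlled by one fact: the kurtosis of a distribution is at least one. No preliminary consistency theorem, third-derivative bound, convexity lemma or fixed point theorem is needed, and the pilot estimator is never analyzed.

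**Keywords** Optimal subsampling · Penalized likelihood · Conditional central limit theorem

## 1 Introduction

When a dataset is too large for repeated likelihood evaluations, a common remedy is to fit the model to a weighted random subsample. The sampling probabilities are chosen to minimize an asymptotic variance, so the method rests on a central limit theorem for the subsample estimator.

For logistic regression, Wang et al. (2018) prove such a theorem and introduce a two-stage algorithm in which a uniform pilot sample determines the probabilities. Ai et al. (2021) treat generalized linear models, assuming a compact parameter set and a compact range for the linear predictor. Wang et al. (2022) treat concave criteria with Lipschitz Hessians and probabilities of order at least $1/n$. These arguments establish consistency first and then expand the score. For Poisson sampling, Wang and Xi (2026) combine a uniform law for the weighted Hessian with consistency and a Taylor expansion.

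Outside subsampling, shorter routes are known. Hjort and Pollard (1993) start from a pointwise quadratic expansion, make it uniform by a convexity lemma, and apply a second lemma on nearness of minimizers. Fahrmeir and Kaufmann (1985) localize the estimator by concavity, and Kuchibhotla (2018) does so by the Banach fixed point theorem. These last two routes take uniform control of the Hessian as an input, which then has to be verified for the model at hand.

For GAMs, the result is Theorem 6 of Li et al. (2025). Its proof passes through two lemmas, consistency of the pilot and final estimators, and a comparison of estimated and optimal probabilities. It also sets the third derivative of the log-likelihood to zero, which is not valid outside the Gaussian family.

Our proof obtains uniform control of the Hessian directly, for every exponential family. Because kurtosis is at least one, a bounded working weight becomes convex after adding a quadratic, and so it varies slowly. This gives a deterministic bound for each row of the data. The sampling weights are nonnegative with mean $1/n$, so these bounds can be summed at the cost of one expectation, whatever the pilot has produced. Maximizing over a small ball then gives existence, rate and linearization together. The only limit theorem used is Lyapunov's.

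Several ingredients are classical. The weights are those of Hansen and Hurwitz (1943), and the ball argument is a version of the one in Fahrmeir and Kaufmann (1985). That exponential families carry automatic smoothness is known in other forms from Kakade et al. (2009) and Liu et al. (2024). Our contribution is the use of the kurtosis inequality and the resulting short argument.

Section 2 states the results and matches them to those of Li et al. (2025). Section 3 shows by example why the printed theorem needs amendment. Section 4 concludes, and the Appendix contains the proofs.

## 2 Optimal subsampling method for GAM

### 2.1 Generalized additive models

Let $\mathcal F_n$ be the $\sigma$-field of the data $(X_i,y_i)$, $i=1,\dots,n$. The vector $X_i\in\mathbb R^p$ stacks the parametric covariates and the basis functions of the smooth terms, and $p$ is fixed. We take $X_i\ne0$, since a zero row carries no information. With a canonical link, the penalized log-likelihood is, up to a constant,

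$$
l(\beta)=\sum_{i=1}^n l_i(\beta)-\tfrac12\beta^\top S_\lambda\beta,\qquad l_i(\beta)=y_iX_i^\top\beta-\psi(X_i^\top\beta),
$$

where $S_\lambda$ is positive semidefinite and $\mathcal F_n$-measurable. The fixed dispersion $\alpha(\phi)$ has been absorbed by dividing $y_i$ and $\psi$ by it. The domain of $l$ is the open convex set on which every $X_i^\top\beta$ is interior to the natural parameter space.

The derivatives of $\psi$ at $\theta$ are the cumulants of a variable $Y$ from the family with parameter $\theta$. By Jensen's inequality,

$$
\psi''''(\theta)=\mathrm E_\theta(Y-\mathrm E_\theta Y)^4-3\psi''(\theta)^2\ \ge\ -2\psi''(\theta)^2. \tag{1}
$$

This is a property of $\psi$ alone. The data need not follow the model.

Let $\hat\beta$ maximize $l$. Define the working weights $w_i(\beta)=\psi''(X_i^\top\beta)$ and the residuals $e_i=y_i-\psi'(X_i^\top\hat\beta)$. The score equation reads

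$$
\frac1n\sum_{i=1}^n e_iX_i=b,\qquad b:=\frac1nS_\lambda\hat\beta. \tag{2}
$$

Put

$$
D_x=\frac1n\Big\{\sum_{i=1}^n w_i(\hat\beta)X_iX_i^\top\pm S_\lambda\Big\}.
$$

Differentiation gives the plus sign, while Li et al. (2025) print the minus sign. Our results hold for either choice. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices.

### 2.2 A general subsampling method for GAM

The following scheme contains both the one-stage and the two-stage method.

**Algorithm 1: General subsampling with an optional pilot**

*Pilot.* Draw $r_0\ge0$ indices independently and uniformly. Let $N_i^0$ count the draws of row $i$, and let $\mathcal G_n$ be generated by $\mathcal F_n$ and these draws.

*Subsampling.* Choose any $\mathcal G_n$-measurable subsampling probabilities (SSP) $\pi_i>0$. Given $\mathcal G_n$, draw $I_1,\dots,I_r$ independently from $\pi$. Let $N_i$ count the draws of row $i$.

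*Estimation.* Take $\kappa=r_0/(r_0+r)$ to pool the two samples, or $\kappa=0$ to use only the second. Let $\tilde\beta$ maximize

$$
l^*(\beta)=n\sum_{i=1}^n m_il_i(\beta)-\tfrac12\beta^\top S_\lambda\beta,\qquad
m_i=\kappa\frac{N_i^0}{r_0}+(1-\kappa)\frac{N_i}{rn\pi_i},
$$

where the pilot term is omitted if $\kappa=0$.

Each draw is thus weighted by the inverse of its own probability. As in the proofs of Li et al. (2025), the estimator is an exact maximizer and the penalty is that of the full data. Since $\mathrm E(N_i\mid\mathcal G_n)=r\pi_i$,

$$
m_i\ge0,\qquad \mathrm E(m_i\mid\mathcal F_n)=1/n. \tag{3}
$$

All limits are taken as $n\to\infty$ with $r\to\infty$ and $r_0/r\to0$. For constants $\tau>0$ and $\delta\in(0,1]$, we make the following assumptions.

**Assumption 1** $D_x$ is positive definite, $\|D_x^{-1}\|=O_P(1)$, and $\|S_\lambda\|+\|S_\lambda\hat\beta\|=o_P(n)$.

**Assumption 2** The ball $\|\beta-\hat\beta\|\le\delta$ lies in the domain of $l$, and $n^{-1}\sum_i c_i^{2+\tau}=O_P(1)$, where
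$$c_i=\Big\{1+\max_{\|\beta-\hat\beta\|\le\delta}w_i(\beta)\Big\}\|X_i\|.$$

**Assumption 3** With $z_i=(1+|e_i|)\|X_i\|$, both $q_i=1/n$ and $q_i=\pi_i$ satisfy
$$\frac1{n^{2+\tau}}\sum_{i=1}^n\frac{z_i^{2+\tau}}{q_i^{1+\tau}}=O_P(1).$$

**Assumption 4** $\|(rV_c)^{-1}\|=O_P(1)$, where
$$V_c=\frac1{rn^2}\sum_{i=1}^n\frac{e_i^2X_iX_i^\top}{\pi_i}. \tag{4}$$

The first lemma concerns weighted sums, and the second concerns the Hessian.

**Lemma 1** *Suppose Assumption 3 holds. Let $a_i$ be $\mathcal F_n$-measurable vectors or matrices with $\|a_i\|\le z_i$ and average $\bar a$. Then*
$$
\sum_{i=1}^n\Big(m_i-\frac1n\Big)a_i=\frac1r\sum_{j=1}^r\Big(\frac{a_{I_j}}{n\pi_{I_j}}-\bar a\Big)+o_P(r^{-1/2})=O_P(r^{-1/2}).
$$

**Lemma 2** *Suppose Assumptions 1–3 hold, and let $H(h)=-n^{-1}\nabla^2l^*(\hat\beta+h)$. Then*
$$\sup_{\|h\|\le r^{-1/3}}\|H(h)-D_x\|=o_P(1).$$

Write $\eta_j=e_{I_j}X_{I_j}/(n\pi_{I_j})$. Given $\mathcal G_n$, these vectors are independent and identically distributed, with mean $b$ and second moment matrix $rV_c$.

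**Theorem 1** *Under Assumptions 1–3, $l^*$ has a unique maximizer $\tilde\beta$ with probability tending to one. Moreover, $\tilde\beta-\hat\beta=O_P(r^{-1/2})$ and*
$$
D_x(\tilde\beta-\hat\beta)=\frac1r\sum_{j=1}^r(\eta_j-b)+o_P(r^{-1/2}). \tag{5}
$$

**Theorem 2** *Under Assumptions 1–4, with $V=D_x^{-1}V_cD_x^{-1}$ and conditionally on $\mathcal G_n$,*
$$V^{-1/2}(\tilde\beta-\hat\beta)\xrightarrow{d}N(0,I).$$

Conditional convergence of $Z_n$ to $Z$ has its usual meaning: $\mathrm E\{f(Z_n)\mid\mathcal G_n\}\to\mathrm Ef(Z)$ in probability for each bounded Lipschitz $f$. It is unaffected by adding an $o_P(1)$ term, and it passes to smaller $\sigma$-fields by the tower property. Likewise, unconditional $O_P$ and $o_P$ statements imply their conditional versions, by Markov's inequality applied to the conditional probabilities.

### 2.3 An optimal subsampling method for GAM

The A-optimal SSP minimize $\operatorname{tr}(V)$, and the L-optimal SSP minimize $\operatorname{tr}(V_c)$. For completeness we record their known form (Wang et al. 2018; Ai et al. 2021).

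**Theorem 3** *Let $L=D_x^{-1}$ or $L=I$, and suppose that all $u_i=|e_i|\,\|LX_i\|$ are positive. Then $\operatorname{tr}(LV_cL^\top)$ is minimized by $\pi_i=u_i/\sum_ju_j$.*

These probabilities depend on $\hat\beta$, which the two-stage method replaces by a pilot fit.

**Algorithm 2: Two-stage subsampling**

*Stage 1.* Fit $\tilde\beta_0$ to a uniform pilot sample of size $r_0\ge1$. Compute the SSP $\pi_i(\tilde\beta_0)$ with $\tilde\beta_0$ in place of $\hat\beta$. Either the formulas of Theorem 3 or those of Li et al. (2025), which carry an extra factor $w_i$, may be used. If the fit does not exist or the formula fails to give positive SSP, use uniform SSP.

*Stage 2.* Complete Algorithm 1 with these SSP and $\kappa=r_0/(r_0+r)$. Denote the estimator by $\breve\beta$, and denote the corresponding $V_c$ and $V$ by $V_c^{\tilde\beta_0}$ and $V^{\tilde\beta_0}$.

**Theorem 4** (Theorems 5 and 6 of Li et al. 2025, corrected) *Let $r_0r^{-1/2}\to0$, and suppose that:*

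*(a) for some $\tau>0$, $n^{-(2+\tau)}\sum_i\|X_i\|^{2+\tau}/q_i^{1+\tau}=O_P(1)$ for the SSP $q$ of each stage;*

*(b) the residuals $e_i$, the norms $\|S_\lambda\|$ and $\|\hat\beta\|$, and the weights $w_i(\beta)$ on a ball of fixed radius about $\hat\beta$ are uniformly bounded;*

*(c) $D_x$ and $rV_c^{\tilde\beta_0}$ are positive definite, with inverses that are $O_P(1)$.*

*Then $\breve\beta-\hat\beta=O_{P|\mathcal F_n}(r^{-1/2})$ and, given $\mathcal F_n$ and $\tilde\beta_0$,*
$$(V^{\tilde\beta_0})^{-1/2}(\breve\beta-\hat\beta)\xrightarrow{d}N(0,I).$$
*The rate statement does not need the condition on $V_c^{\tilde\beta_0}$.*

The hypotheses correspond to those of Li et al. (2025) as follows.

- Condition (a) is their Assumption 3, applied to the two distributions from which the algorithm samples. Their Assumptions 2 and 4 are not imposed here.
- Condition (b) lists the bounds $M_1,\dots,M_6$ of their Appendix. They declare $w_i$ bounded without naming a value of $\beta$. We read this as a bound near $\hat\beta$, where their Taylor expansion takes place. In their two applications, logistic and Gaussian, the bound is global.
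- Condition (c) makes explicit what they use when they treat $D_x^{-1}$ as $O_P(1)$ and $(V^{\tilde\beta_0})^{-1/2}$ as $O_P(r^{1/2})$.

The conclusion differs from the printed one in a single factor. Their score formula (3) multiplies each residual by $w_ia_i$, where their $a_i$ is the derivative of the link. This product equals one in our normalization. Their later formulas drop $a_i$, which leaves a spurious $w_i^2$ in $V_c$. Formula (4) removes it.

Theorem 2 is more general than Theorem 4. It requires only $r_0=o(r)$, permits unbounded residuals and weights, and applies to any pilot-based SSP satisfying its assumptions, even if the pilot fit is inconsistent.

## 3 Analytical examples

These examples explain the form of Theorem 4. They are not used in the proofs.

**Example 1 (The variance factor).** Take logistic regression with $X_i=1$, $S_\lambda=0$, and half of the responses equal to one. Then $\hat\beta=0$ and $w_i(\hat\beta)=1/4$. As $r_0\to\infty$, $n\pi_i(\tilde\beta_0)\to1$ in probability, uniformly in $i$, so Theorem 4 applies. The printed variance is $1/16$ of ours, and standardizing by it gives the limit $N(0,16)$.

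**Example 2 (Nondegeneracy).** Take the Gaussian family with $y_i=X_i=(-1)^i$ and $S_\lambda=1$. All the functions $l_i$ coincide, and $|e_i|=1/(n+1)$. Hence $\tilde\beta_0=\hat\beta$, the optimal SSP are uniform, and $\breve\beta=\hat\beta$ exactly. Conditions (a) and (b) hold, $D_x\to1$ and $V^{\tilde\beta_0}>0$, yet the standardized error is zero. The condition on $rV_c^{\tilde\beta_0}$ therefore cannot be omitted.

**Example 3 (Weights near $\hat\beta$).** For general SSP, a bound on the weights at $\hat\beta$ alone is not enough. Take the Poisson family with $S_\lambda=0$, $n$ odd, $X_1=n^{1/5}$ and $y_1=1$. Let the other rows have $X_i=1$, with half of their responses equal to 0 and half equal to 2. Then $\hat\beta=0$ and every $w_i(\hat\beta)=1$. Let $r_0=0$, $r=\lceil\log n\rceil$ and $\pi_1=1/2$, with the other SSP equal. Assumptions 1, 3 and 4 hold with $\tau=1$. Whenever row 1 is drawn, however, the derivative of $l^*/n$ at $1/r$ is at most
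$$2-\frac{2X_1}{nr}\{\exp(X_1/r)-1\},$$
which is negative for large $n$. Any maximizer then lies below $1/r$, which rules out the normal limit.

## 4 Conclusions

Under the stated moment and nondegeneracy conditions, the one-stage and two-stage estimators are covered by a single argument. Even for a quadratic likelihood, one needs a law of large numbers for the Hessian and a central limit theorem for the score. Passing to a general exponential family adds only inequality (1) and one maximization over a ball.

The estimates in Lemma 2 are of the kind one would make to verify the pointwise expansion of Hjort and Pollard (1993). Here they are already uniform, so their two lemmas are unnecessary. The estimates also replace the continuity hypothesis on the Hessian in the other approaches. The pilot fit enters only through the assumptions on the probabilities it produces.

## Appendix A Proofs

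We use the conditional Markov inequality in this form: a nonnegative variable is $O_P(t_n)$, or $o_P(t_n)$, if its conditional mean is.

**Proof of Lemma 1** The sum equals $\kappa\Delta_0+(1-\kappa)\Delta_1$, where
$$
\Delta_0=\frac1{r_0}\sum_iN_i^0a_i-\bar a,\qquad \Delta_1=\frac1r\sum_{j=1}^r\Big(\frac{a_{I_j}}{n\pi_{I_j}}-\bar a\Big).
$$
Each is an average of conditionally independent centered terms, so
$$
\mathrm E(\|\Delta_0\|^2\mid\mathcal F_n)\le\frac1{r_0n}\sum_iz_i^2,\qquad
\mathrm E(\|\Delta_1\|^2\mid\mathcal G_n)\le\frac1{rn^2}\sum_i\frac{z_i^2}{\pi_i}.
$$
Assumption 3 bounds the moment of order $2+\tau$ of $z_i/(nq_i)$ under $q$, and hence its second moment. Thus $\Delta_0=O_P(r_0^{-1/2})$ and $\Delta_1=O_P(r^{-1/2})$. Since $\kappa\le r_0/r\to0$, both $\kappa\Delta_0$ and $\kappa\Delta_1$ are $o_P(r^{-1/2})$. If $r_0=0$, these two terms are absent. □

**Proof of Lemma 2** Let $\rho=r^{-1/3}$ and $K=\log r$, with $r$ so large that $\rho\le\delta$ and $K\ge1$. Put $H_i(h)=w_i(\hat\beta+h)X_iX_i^\top$, so that $\|H_i(h)\|\le c_i\|X_i\|\le c_i^2$ for $\|h\|\le\delta$. Apart from a penalty term of norm at most $2\|S_\lambda\|/n=o_P(1)$, the difference $H(h)-D_x$ equals
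$$
\sum_{c_i\le K}m_i\{H_i(h)-H_i(0)\}
+\sum_{c_i\le K}\Big(m_i-\frac1n\Big)H_i(0)
+\sum_{c_i>K}\Big\{m_iH_i(h)-\frac1nH_i(0)\Big\}.
$$

For the first sum, fix a row with $c_i\le K$ and a unit vector $v$. Let $g(t)=\|X_i\|^2w_i(\hat\beta+tv)$ for $|t|\le\delta$. Then $0\le g\le K^2$, and (1) gives $g''\ge-2g^2\ge-2K^4$. Hence $G(t)=g(t)+K^4t^2$ is convex with values in $[0,2K^4]$. For $0<t\le\delta$, its slope over $[0,t]$ lies between its slopes over $[-\delta,0]$ and $[0,\delta]$, so $|G(t)-G(0)|\le2K^4t/\delta$. Therefore
$$
\|H_i(tv)-H_i(0)\|=|g(t)-g(0)|\le3K^4t/\delta .
$$
For all $\|h\|\le\rho$, the first sum thus has norm at most $3K^4\rho\,\delta^{-1}\sum_im_i$. By (3), this bound has mean $3K^4\rho/\delta\to0$.

The second sum does not depend on $h$. It is $O_P(Kr^{-1/2})=o_P(1)$ by Lemma 1, applied to $a_i=K^{-1}H_i(0)\mathbf 1\{c_i\le K\}$.

For all $\|h\|\le\rho$, the third sum has norm at most $K^{-\tau}\sum_i(m_i+1/n)c_i^{2+\tau}$. By (3) and Assumption 2, this bound has conditional mean $2K^{-\tau}n^{-1}\sum_ic_i^{2+\tau}=o_P(1)$. □

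**Proof of Theorem 1** By (2) and Lemma 1,
$$
U:=\frac1n\nabla l^*(\hat\beta)=\sum_i\Big(m_i-\frac1n\Big)e_iX_i=\frac1r\sum_{j=1}^r(\eta_j-b)+o_P(r^{-1/2})=O_P(r^{-1/2}).
$$
Let $\sigma$ be the least eigenvalue of $D_x$, so that $1/\sigma=O_P(1)$, and let $B=\{h:\|h\|\le r^{-1/3}\}$. By the last display and Lemma 2, with probability tending to one,
$$
2\|U\|/\sigma<r^{-1/3}\qquad\text{and}\qquad\sup_{h\in B}\|H(h)-D_x\|\le\sigma/2 .
$$
On this event, let $\tilde h$ maximize $n^{-1}l^*(\hat\beta+h)$ over the compact ball $B$. The gradient at $\tilde h$ is $U-\bar H\tilde h$, where $\bar H=\int_0^1H(t\tilde h)\,dt$. Moving from $\tilde h$ toward $0$ cannot increase the objective, so
$$
\tilde h^\top U\ \ge\ \tilde h^\top\bar H\tilde h\ \ge\ \tfrac12\sigma\|\tilde h\|^2 .
$$
Hence $\|\tilde h\|\le2\|U\|/\sigma=O_P(r^{-1/2})$. In particular, $\tilde h$ is interior to $B$, and the gradient vanishes there. Since $l^*$ is concave, and strictly concave on $\hat\beta+B$, the point $\tilde\beta=\hat\beta+\tilde h$ is its unique global maximizer. Finally, $\bar H\tilde h=U$ and Lemma 2 give
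$$
D_x\tilde h=U+(D_x-\bar H)\tilde h=U+o_P(r^{-1/2}),
$$
which is (5). □

**Proof of Theorem 2** Let $Q=(rV)^{-1/2}D_x^{-1}$, which is $\mathcal G_n$-measurable. Then $Q(rV_c)Q^\top=I$ and $Q^\top Q=(rV_c)^{-1}$, so $Q=O_P(1)$ by Assumption 4. Multiplying (5) by $\sqrt r\,Q$ gives
$$
V^{-1/2}(\tilde\beta-\hat\beta)=\frac1{\sqrt r}\sum_{j=1}^r\xi_j+o_P(1),\qquad \xi_j=Q(\eta_j-b).
$$
Given $\mathcal G_n$, the $\xi_j$ are independent, identically distributed and centered. By Assumptions 1 and 3,
$$
\operatorname{Cov}(\xi_1\mid\mathcal G_n)=I-Qbb^\top Q^\top\to I,\qquad r^{-\tau/2}\,\mathrm E(\|\xi_1\|^{2+\tau}\mid\mathcal G_n)\to0
$$
in probability. Lyapunov's theorem states that, for a triangular array of centered vectors that are independent and identically distributed within rows, these two limits imply $r^{-1/2}\sum_j\xi_j\xrightarrow{d}N(0,I)$. It is a special case of van der Vaart (1998, Proposition 2.27). Every subsequence has a further subsequence along which both limits hold almost surely, and there the theorem applies to the conditional laws. This proves the conditional convergence in probability. □

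**Proof of Theorem 3** By the Cauchy–Schwarz inequality,
$$rn^2\operatorname{tr}(LV_cL^\top)=\sum_i\frac{u_i^2}{\pi_i}\ge\Big(\sum_iu_i\Big)^2,$$
with equality when $\pi_i$ is proportional to $u_i$. □

**Proof of Theorem 4** Since $r_0\ge1$ and $r_0r^{-1/2}\to0$, we have $r\to\infty$ and $r_0/r\to0$. By (b), for small enough $\delta$ both $c_i$ and $z_i$ are at most a constant times $\|X_i\|$, so (a) gives Assumptions 2 and 3. Conditions (b) and (c) give Assumptions 1 and 4. Apply Theorems 1 and 2, noting that $\mathcal G_n$ contains the $\sigma$-field generated by $\mathcal F_n$ and $\tilde\beta_0$. Theorem 1, which gives the rate, does not use Assumption 4. □

## References

Ai, M., Yu, J., Zhang, H., Wang, H.: Optimal subsampling algorithms for big data regressions. Stat. Sin. **31**(2), 749–772 (2021)

Fahrmeir, L., Kaufmann, H.: Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. Ann. Stat. **13**(1), 342–368 (1985)

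Hansen, M.H., Hurwitz, W.N.: On the theory of sampling from finite populations. Ann. Math. Stat. **14**(4), 333–362 (1943)

Hjort, N.L., Pollard, D.: Asymptotics for minimisers of convex processes. Preprint (1993). arXiv:1107.3806

Kakade, S.M., Shamir, O., Sridharan, K., Tewari, A.: Learning exponential families in high-dimensions: strong convexity and sparsity. arXiv:0911.0054 (2009)

Kuchibhotla, A.K.: Deterministic inequalities for smooth M-estimators. arXiv:1809.05172 (2018)

Li, L., Liu, B., Liu, X., Shi, H., Cao, J.: Optimal subsampling for generalized additive models on large-scale datasets. Stat. Comput. **35**, 15 (2025)

Liu, S., Ayoub, A., Sentenac, F., Tan, X., Szepesvári, C.: Almost free: self-concordance in natural exponential families and an application to bandits. arXiv:2410.01112 (2024)

van der Vaart, A.W.: Asymptotic Statistics. Cambridge University Press (1998)

Wang, H., Zhu, R., Ma, P.: Optimal subsampling for large sample logistic regression. J. Am. Stat. Assoc. **113**(522), 829–844 (2018)

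Wang, J., Zou, J., Wang, H.: Sampling with replacement vs Poisson sampling: a comparative study in optimal subsampling. arXiv:2205.08588 (2022)

Wang, L., Xi, N.M.: Optimal subsampling beyond first order: pooling with a self-sizing pilot. arXiv:2612.11341 (2026)
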